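# The Duality Gap of Nonconvex Interconnected Control Processes: Sharp Growth in the Number of Subprocesses and the Horizon

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $N$ nonlinear, nonconvex control subprocesses with bounded running costs and output signals, each controllable in unit time. The sum of their signals drives a fixed stable linear process of relative degree $r\ge1$, whose response carries a convex Lipschitz cost at every instant of $[0,T]$. We prove that the duality gap of price decomposition is at most a constant times

$$T\min\{N^{1/(2r+2)},\,T^{1/(2r+1)}\},$$

and that this order is attained for every such linear process and all $N$ and $T$. The upper bound persists under convex state constraints when there is a Slater margin proportional to $N$ and $N$ is large. Applications to reachability and to decomposition are given.

## 1. INTRODUCTION

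Duality is the standard means of splitting a large optimal control problem into small ones. The interconnection is replaced by a price, and each subprocess is optimized against that price. Heins and Mitter [1] developed this idea with conjugate functions for linear differential processes with convex costs and constraints. There, under a stability condition, the primal and dual values agree. When the subprocesses are nonlinear or their costs are nonconvex, the dual problem still splits, but its value may lie below the primal value. The usefulness of decomposition then depends on the size of this gap.

For finitely many coupling constraints the answer is classical. Using the Shapley–Folkman theorem [3], Aubin and Ekeland [4] bounded the gap by the number of constraints times the nonconvexity of one subprocess. Applications and refinements are given in [5–9]. An interconnection in continuous time imposes a constraint at every instant, so these bounds do not apply to it.

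Estimates independent of dimension come from random selection; see Cassels [10] and Kerdreux, Colin and d'Aspremont [11]. The closest work is that of Bonnans, Liu, Oudjane, Pfeiffer and Wan [12], who allow a coupling in Hilbert space whose cost has a Lipschitz gradient. For a cost that is only Lipschitz, independent random selection bounds the gap by a multiple of $T\sqrt N$. Sharp rates for Lipschitz costs are known in mean field control [13], but they concern the different problem of approximating a flow of measures by particles.

In this paper the subprocesses have bounded running costs and signals. They are coupled through a fixed stable linear process of relative degree $r$, with a convex Lipschitz cost on its response. Put

$$\Delta=\Delta(N,T)=\min\{N^{1/(2r+2)},\,T^{1/(2r+1)}\}. \tag{1.1}$$

We obtain the following results.

(i) If each subprocess is controllable in unit time, the duality gap is $O(T\Delta)$. Convex state constraints are allowed, given a Slater margin proportional to $N$ and $N$ large (Theorem 4.4).

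(ii) For every such linear process the order $T\Delta$ is attained (Theorem 4.6). Thus for $r=1$ the worst gap per unit time is of order $\min\{N^{1/4},T^{1/3}\}$.

(iii) Without controllability, and without state constraints, the worst gap is of order $T\min\{N,T\}^{1/2}$, whatever the value of $r$ (Theorem 4.7).

(iv) Under the hypotheses of (i) and a closure hypothesis, optimal prices nearly coordinate the process. There is a nearly feasible, nearly optimal controller under which, in each unit of time, all but $O(\Delta)$ subprocesses follow exact solutions of their subproblems (Theorem 5.1).

Our tools come from discrepancy theory. We use the partial coloring method of Beck [14] and Spencer [15], in the Gaussian form of Gluskin [16] and Giannopoulos [17], and the halving argument of Lovász, Spencer and Vesztergombi [18]. That the gap stays bounded in $N$ on a fixed horizon could also be deduced from Banaszczyk's balancing theorem [19]. The new step is Theorem 3.5, in which the signs may change in time and the rate of switching is balanced against the error at every time scale.

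The coupling considered here acts in one direction: the response of the linear process enters the cost and the constraints, but not the equations of the subprocesses. Our results assert existence, and we make no claim about computation.

## 2. SIGNS AND GAUSSIAN MEASURES

This section collects the probabilistic facts used later. Euclidean norms are written $|\cdot|$.

### 2.1. Partial Signings

**THEOREM 2.1** (Šidák [20]). *If $Z_1,Z_2,\dots$ are jointly Gaussian with mean zero and $a_j>0$, then*

$$P\{|Z_j|\le a_j\text{ for all }j\}\ge\prod_jP\{|Z_j|\le a_j\}.\quad\|$$

If $Z$ is Gaussian with mean zero and standard deviation at most $\tau a$, then

$$-\log P\{|Z|\le a\}\le c\log(1+\tau^4) \tag{2.1}$$

with an absolute constant $c$. For small $\tau$ this follows from the fourth moment. For the remaining $\tau$ it follows from the positivity of the density near zero.

The next lemma is due, up to its constants, to Gluskin [16] and Giannopoulos [17].

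**LEMMA 2.2.** *Let $V\subset R^F$ be closed, convex and symmetric, with standard Gaussian measure $\mu(V)\ge e^{-F/16}$. Then $4V$ contains a vector in $\{-1,0,1\}^F$ with more than $F/4$ nonzero entries.*

*Proof.* For $\xi\in\{-1,1\}^F$, symmetry gives

$$\mu(V+\xi/4)=e^{-F/32}\int_V\cosh(\langle x,\xi\rangle/4)\,d\mu(x)\ge e^{-3F/32}.$$

Hence some point lies in at least $2^Fe^{-3F/32}$ of the sets $V+\xi/4$. By Hoeffding's inequality, at most $2^Fe^{-F/8}$ sign vectors differ from a given one in $F/4$ places or fewer. So two sets $V+\xi/4$ and $V+\xi'/4$ meet, with $\xi,\xi'$ differing in more than $F/4$ places. Then $(\xi-\xi')/2\in4V$. ∥

### 2.2. A Matrix That Cannot Be Balanced with Few Switchings

The lower bounds rest on the following lemma. For arrays that are constant in $l$, it is a familiar property of random matrices going back to Kashin [23]. Put $R_0=2^{17}$.

**LEMMA 2.3.** *Let $F$ be a power of two and $K=R_0F$. Let $\Xi$ be the set of arrays $\xi\in[-1,1]^{F\times K}$ with*

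$$\sum_{i=1}^F\sum_{l=1}^{K-1}|\xi_{i,l+1}-\xi_{il}|\le F,\qquad\sum_{i,l}|\xi_{il}|\ge\frac{FK}2.$$

*There are signs $\varepsilon_{il}=\pm1$ such that*

$$\Phi(\xi):=\sum_{l=1}^K\Big|\sum_{i=1}^F\varepsilon_{il}\xi_{il}\Big|\ge\frac{K\sqrt F}8,\qquad\forall\xi\in\Xi.$$

*Proof.* Choose the signs independently and uniformly. By Khintchine's inequality, for each $\xi\in\Xi$,

$$E\Phi(\xi)\ge\frac1{\sqrt3}\sum_l\Big(\sum_i\xi_{il}^2\Big)^{1/2}\ge\frac1{\sqrt{3F}}\sum_{i,l}|\xi_{il}|\ge\frac{K\sqrt F}4.$$

The columns of $\varepsilon$ are independent and symmetric. Symmetrization and the contraction principle [22, Lemma 6.3 and Theorem 4.12] therefore give

$$E\sup_\Xi|\Phi-E\Phi|\le4W,\qquad W=E\sup_\Xi\Big|\sum_{i,l}\varepsilon_{il}\xi_{il}\Big|.$$

To estimate $W$, expand each row as its mean plus $\sum_I\alpha_{iI}\chi_I$. Here $I$ runs over the dyadic blocks of $\{1,\dots,K\}$ with at least two elements, and $\chi_I$ equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. The means contribute at most $F\sqrt K$ to $W$.

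Each $|\alpha_{iI}|$ is at most $1$, and is also at most the variation of row $i$ within $I$. Summing over $i$ and the blocks of length $K2^{-p}$, we obtain $\sum|\alpha_{iI}|^{4/3}\le F$. The corresponding $F2^p$ sums $\sum_l\varepsilon_{il}\chi_I(l)$ have fourth moments at most $3K^22^{-2p}$. By the inequalities of Hölder and Jensen, these blocks contribute at most

$$F^{3/4}(3FK^22^{-p})^{1/4}=3^{1/4}2^{-p/4}F\sqrt K.$$

Summation over $p\ge0$ yields $W\le10F\sqrt K$. Since $K\ge320^2F$, we have $4W\le K\sqrt F/8$, and some choice of signs has the required property. ∥

## 3. BALANCING SIGNALS THROUGH A LINEAR PROCESS

### 3.1. The Linear Process

Let $T$ be a positive integer. The intervals $[j-1,j]$, $j=1,\dots,T$, are called *periods*. Consider

$$(\mathcal L)\qquad dx/dt=Ax+Bb(t),\quad x(0)=0,\quad y=Cx,$$

where $x\in R^n$, $b\in R^m$, $y\in R^q$. We assume that the eigenvalues of $A$ have negative real parts and that the transfer function is not zero. The *relative degree* is the least $r\ge1$ with $CA^{r-1}B\ne0$. We write $y=\Lambda b$.

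From now on $c,c',c_0,c_1,\dots$ denote positive constants depending only on $(A,B,C)$. The values of $c$ and $c'$ may change from line to line.

A *signal* is a measurable $b:[0,T]\to R^m$ with $|b(t)|\le1$. It is *carried* by a closed interval $I\subset[0,T]$ if it vanishes outside $I$. We have $y^{(j)}=CA^jx$ for $j<r$, and $y^{(r)}=CA^rx+CA^{r-1}Bb$. Hence there are $M,\gamma>0$, depending only on $(A,B,C)$, such that every signal carried by $I$ satisfies

$$|\Lambda b(t)|+|(\Lambda b)^{(r)}(t)|\le M\rho_I(t)^2\ \text{ a.e.},\qquad\rho_I(t):=e^{-\gamma\operatorname{dist}(t,I)}. \tag{3.1}$$

### 3.2. Constant Signs

We first prove a weighted small ball estimate. The combination of a dyadic expansion with Theorem 2.1 is a standard method; see [21].

**LEMMA 3.1.** *Let $b_1,\dots,b_F$ be signals carried by an interval $I$ of length at most $L$, where $L\ge1$. Let $\zeta_1,\dots,\zeta_F$ be independent standard Gaussian variables, and put $Z=\sum_i\zeta_i\Lambda b_i$. For every $\nu>0$,*

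$$P\{|Z(t)|\le c_1\sqrt F\,\nu^{-r}\rho_I(t)\text{ for all }t\in[0,T]\}\ge e^{-c_1\nu L}.$$

*Proof.* Fix a period $U$. Put $\rho_U=\max_U\rho_I$ and $\nu_U=\nu\rho_U^{1/r}$.

For $p\ge0$, divide $U$ into $2^p$ equal intervals. On each of them let $Q_py$ be the Taylor polynomial of $y$ of degree $r-1$ at the left endpoint. Put $Q_{-1}=0$ and $D_p=Q_p-Q_{p-1}$. By (3.1) and Taylor's formula, $Z=\sum_pD_pZ$ on $U$, and

$$|D_p\Lambda b_i|\le c\rho_U^2\,2^{-rp}\quad\text{on }U.$$

On each of the $2^p$ intervals, $D_pZ$ is a polynomial of degree less than $r$. It is therefore bounded there by a constant times its largest norm at $r$ equally spaced interior nodes.

Write $z=\nu_U2^{-p}$. At each node, each coordinate of $D_pZ$ is Gaussian with mean zero and standard deviation at most

$$c\sqrt F\rho_U^22^{-rp}=c\sqrt F\,\nu^{-r}\rho_U\,z^r.$$

Require each of these $qr2^p=qr\nu_U/z$ variables to have absolute value at most

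$$\sqrt F\,\nu^{-r}\rho_U\min\{z,1/z\}^{1/2}. \tag{3.2}$$

As $p$ varies, $z$ runs through a geometric progression, so the numbers (3.2) have sum at most $c\sqrt F\nu^{-r}\rho_U$. Also $\rho_U\le e^\gamma\rho_I$ on $U$. Thus these requirements, for all $U$ and $p$, imply the desired bound on $Z$.

We estimate the probability of one requirement by (2.1). If $z\le1$, we may take $\tau=cz^{1/2}$, and the negative logarithm of the probability is at most $cz^2$. If $z\ge1$, we may take $\tau=cz^{r+1/2}$, and it is at most $cz^{1/2}$. By Theorem 2.1, the negative logarithm of the probability that all the requirements hold is at most

$$c\sum_U\nu_U\sum_p\min\{z,z^{-1/2}\}\le c\nu\sum_U\rho_U^{1/r}\le c\nu L.\quad\|$$

**LEMMA 3.2.** *Let $b_1,\dots,b_F$ be as in Lemma 3.1, and let $F_0\ge1$ be real. There are $\varepsilon_i\in\{-1,0,1\}$, at most $F_0$ of them zero, such that*

$$\Big|\sum_i\varepsilon_i\Lambda b_i(t)\Big|\le c_2L^rF_0^{1/2-r}\rho_I(t),\qquad\forall t\in[0,T].$$

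*Proof.* Suppose that $F'>F_0$ signals have not yet received a nonzero sign. Apply Lemma 3.1 to them with $\nu=F'/(16c_1L)$. The coefficient vectors satisfying its inequality form a closed convex symmetric set of Gaussian measure at least $e^{-F'/16}$.

By Lemma 2.2, we can give signs to more than a quarter of these signals so that their joint response is bounded by $cL^r(F')^{1/2-r}\rho_I$. Repeat until at most $F_0$ signals remain. The values of $F'$ that are used all exceed $F_0$, and each is at most $3/4$ of the preceding one. Since $r>1/2$, the errors are dominated by a geometric series with the stated sum. ∥

### 3.3. Signs That Switch

Lemma 3.2 loses accuracy as the number of remaining signals decreases. We therefore stop early, cut the remaining signals into shorter pieces, and treat the pieces in the same way.

*Definition 3.3.* A *signing* of a finite family of signals $b_i$ carried by $I$ is a family of step functions $s_i:I\to\{-1,1\}$. Let $\sigma(t)$ be the total number of jumps of the $s_i$ in $[t-1,t]$; endpoints of $I$ do not count as jumps. The signing *has bound $E$* if

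$$\Big|\sum_i\Lambda(s_ib_i)(t)\Big|+\sigma(t)\le E\rho_I(t),\qquad\forall t\in[0,T].$$

We say that $\mathcal B(L,E)$ holds if every finite family of signals, carried by any interval of length at most $L$, has a signing with bound $E$.

**LEMMA 3.4.** *Suppose that $\ell\ge1$ and $\mathcal B(2\ell,E)$ holds. Then any $F$ signals carried by an interval $I$, of whatever length, have a signing with bound*

$$e^\gamma(1+F/\ell)+c_3E.$$

*Proof.* Cut the $i$th signal at the times $t_{ij}=(j+i/F)\ell$, where $j$ is an integer. Together these times form an arithmetic progression with step $\ell/F$. A closed interval of unit length contains at most $1+F/\ell$ of them.

For fixed $j$, the restrictions of the $b_i$ to $[t_{i,j-1},t_{ij})$ are carried by

$$I_j=I\cap[(j-1)\ell,(j+1)\ell].$$

For each nonempty $I_j$, choose a signing $(s_{ij})_i$ of these restrictions with bound $E$. Define $s_i=s_{ij}$ on $I\cap[t_{i,j-1},t_{ij})$. Every jump of $s_i$ is a cut or a jump of some $s_{ij}$.

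Since $\ell\ge1$, we have $\sum_j\rho_{I_j}(t)\le c_3$ for $t\in I$, where $c_3$ depends only on $\gamma$. If $t\notin I$ and $t'$ is the nearest point of $I$, then $\rho_{I_j}(t)=\rho_I(t)\rho_{I_j}(t')$. Hence $\sum_j\rho_{I_j}\le c_3\rho_I$ everywhere. Finally, a cut can lie in $I\cap[t-1,t]$ only if $\rho_I(t)\ge e^{-\gamma}$. Adding the contributions of the pieces and of the cuts proves the lemma. ∥

**THEOREM 3.5.** *Any $N$ signals on $[0,T]$ have a signing such that*

$$\Big|\sum_{i=1}^N\Lambda(s_ib_i)(t)\Big|+\sigma(t)\le c\,\Delta(N,T),\qquad\forall t\in[0,T].$$

*Proof.* Put $\beta=1/(2r+1)$. We first show that, for a suitable $c_4$,

$$\mathcal B(L,c_4L^\beta)\text{ holds for all }L\ge1. \tag{3.3}$$

Fix $R\ge4$ with $c_3(2/R)^\beta\le1/2$. Given a family carried by an interval $I$ of length at most $L$, apply Lemma 3.2 with $F_0=L^{1+\beta}$. Since

$$r+(1+\beta)(\tfrac12-r)=\beta,$$

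all but at most $L^{1+\beta}$ signals receive constant signs, with joint response bounded by $c_2L^\beta\rho_I$.

If $L\le R$, give the remaining signals the sign $+1$. By (3.1), the resulting signing has bound $c_2R^\beta+MR^{1+\beta}$.

If $L>R$, we may assume (3.3) for $2L/R$, by induction over the ranges $L\le R(R/2)^j$. Apply Lemma 3.4 to the remaining signals with $\ell=L/R$. The resulting signing of the whole family has bound

$$c_2L^\beta+e^\gamma(1+RL^\beta)+c_3c_4(2L/R)^\beta\le\big[c_2+e^\gamma(1+R)+c_4/2\big]L^\beta.$$

A sufficiently large $c_4$ covers both cases, which proves (3.3).

Taking $L=T$ gives the bound $c_4T^{1/(2r+1)}$. Alternatively, apply Lemma 3.4 and (3.3) to all $N$ signals, with $\ell=N^{(2r+1)/(2r+2)}$. Since $N/\ell=\ell^\beta=N^{1/(2r+2)}$, this gives the bound $cN^{1/(2r+2)}$. ∥

## 4. DUALITY FOR NONCONVEX INTERCONNECTED PROCESSES

### 4.1. Formulation of the Problem

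For $i=1,\dots,N$, consider the subprocess

$$(\mathcal S_i)\qquad dx_i/dt=f_i(t,x_i,u_i),\qquad(x_i(t),u_i(t))\in\Omega_i(t)\ \text{ a.e.},$$

with any given conditions on $x_i(0)$ and $x_i(T)$. Let $\mathcal W_i$ be the set of admissible pairs $w_i=(x_i,u_i)$, which we call *trajectories*. It is assumed nonempty.

Borel functions $h_i(t,x_i,u_i)\in R$ and $b_i(t,x_i,u_i)\in R^m$ give the running cost and the signal of the subprocess. Their values along $w_i$ are denoted by $h_i[w_i]$ and $b_i[w_i]$. The sum of the signals drives $(\mathcal L)$. For $w=(w_1,\dots,w_N)$, put

$$J_i(w_i)=\int_0^Th_i[w_i]\,dt,\qquad J(w)=\sum_iJ_i(w_i),\qquad y(w)=\sum_i\Lambda b_i[w_i].$$

A *mixture* is a choice of a finitely supported probability distribution on each $\mathcal W_i$. Its *mean cost* $\bar J$ and *mean response* $\bar y$ are the expectations of $J$ and $y$.

The response space is the space $Y$ of continuous functions $[0,T]\to R^q$, with the maximum norm. Its dual $Y^*$ consists of vector measures, which serve as prices. Given closed convex sets $G(t)\subset R^q$ and a function $k$, define

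$$X=\{y\in Y\mid y(t)\in G(t)\text{ for all }t\},\qquad g(y)=\begin{cases}\int_0^Tk(t,y(t))\,dt,&y\in X,\\+\infty,&y\notin X.\end{cases}$$

In addition to the assumptions on $(\mathcal L)$ in Section 3.1, we use three hypotheses.

(H1) Along all trajectories, $0\le h_i\le1$ and $|b_i|\le1$. The function $k(t,y)$ is summable in $t$, and is convex and Lipschitz in $y$ with constant $\kappa$.

(H2) For $w_i,w_i'\in\mathcal W_i$ and $s\in[0,T-1]$, some trajectory in $\mathcal W_i$ agrees with $w_i$ on $[0,s]$ and with $w_i'$ on $[s+1,T]$.

(H3) For some $\delta\in(0,\infty]$ and some mixture with mean response $y^\circ$, the set $G(t)$ contains the ball of radius $\delta N$ about $y^\circ(t)$ for every $t$.

Hypothesis (H2) is controllability in the sense of Willems [24], with a uniform transfer time that we take as the unit of time. In the absence of state constraints, (H3) holds with $\delta=\infty$. No convexity is asked of the subprocesses.

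*Remark.* The formulation includes costs and constraints placed directly on an aggregate $\sum_ie_i(x_i(t))$ of the states, when the initial states are fixed and the $e_i$ are $C^1$. Take $(\mathcal L)$ to be $dy/dt=-y+\sum_ib_i$, with $b_i=e_i+e_i'f_i$, and absorb the known free response into $k$ and $G$. If these $b_i$ satisfy (H1), the results apply with $r=1$.

The primal problem is

$$(P)\qquad\text{minimize }H(w)=J(w)+g(y(w)),\qquad w_i\in\mathcal W_i.$$

As in [1, Section 5], the dual problem is

$$(P^*)\qquad\text{maximize }H^*(\pi)=-g^*(\pi)+\sum_{i=1}^N\inf(P_i^*),\qquad\pi\in Y^*,$$

where $g^*$ is the conjugate of $g$ and the subproblems at the price $\pi$ are

$$(P_i^*)\qquad\text{minimize }J_i(w_i)+\langle\Lambda b_i[w_i],\pi\rangle,\qquad w_i\in\mathcal W_i.$$

**LEMMA 4.1.** *Under (H1) and (H3), $(P^*)$ has a solution, and $\max(P^*)$ is the infimum of $\bar J+g(\bar y)$ over all mixtures.*

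*Proof.* Let $\varphi(y)$ be the infimum of the mean costs of the mixtures with mean response $y$. This is a proper convex function. By (H3), $g$ is finite and continuous at the point $y^\circ$, where $\varphi$ is finite. Under this condition the Fenchel–Rockafellar theorem [2] states that

$$\inf(\varphi+g)=\max_\pi\,[-\varphi^*(-\pi)-g^*(\pi)].$$

It remains to observe that $-\varphi^*(-\pi)=\sum_i\inf(P_i^*)$. ∥

### 4.2. Approximation of Mixtures

The following theorem takes the place of the Shapley–Folkman theorem.

**THEOREM 4.2.** *Assume (H1) and (H2). For every mixture, with mean cost $\bar J$ and mean response $\bar y$, there are trajectories $w=(w_1,\dots,w_N)$ such that*

$$\max_{0\le t\le T}|y(w)(t)-\bar y(t)|\le c_0\Delta,\qquad J(w)\le\bar J+c_0T\Delta.$$

*Proof.* Suppose first that the $i$th distribution gives weight $1/2$ to each of two trajectories $w_i^+$ and $w_i^-$, possibly equal. Apply Theorem 3.5 to the signals

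$$d_i=\tfrac12(b_i[w_i^+]-b_i[w_i^-]).$$

Let $\hat b_i(t)$ and $\hat h_i(t)$ be the signal and running cost of $w_i^+$ when $s_i(t)=1$, and those of $w_i^-$ when $s_i(t)=-1$. Then

$$\Big\|\sum_i\Lambda\hat b_i-\bar y\Big\|=\Big\|\sum_i\Lambda(s_id_i)\Big\|\le c\Delta.$$

Reversing all the signs preserves this estimate and the jump times. The two choices have average cost $\bar J$, so we may assume $\sum_i\int_0^T\hat h_i\,dt\le\bar J$.

We now construct trajectories. Begin with whichever of $w_i^\pm$ is selected by $s_i(0+)$. At each jump of $s_i$ at a time $s\le T-1$, in increasing order, use (H2) to pass from the trajectory constructed so far to the newly selected one. Ignore later jumps, and call the result $w_i$.

If $s_i$ has no jump in $[j-2,j]$, then $w_i$ agrees with the selected trajectory throughout the period $[j-1,j]$. On this period, therefore, $b_i[w_i]=\hat b_i$ and $h_i[w_i]=\hat h_i$ for all but at most

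$$\sigma(j-1)+\sigma(j)\le c\Delta$$

indices. The transfers thus change the total cost by at most $cT\Delta$. They change the total signal by at most $c\Delta$ at each time, and so, by (3.1), they change the response by at most $c\Delta$. This proves the theorem for such mixtures, with any number of subprocesses.

For a general mixture we use repeated halving, as in [18]. Since $\Delta\ge1$, a small change of the weights lets us assume that they are multiples of $2^{-p}$ for some $p$. Each distribution is then uniform on a list of $2^p$ trajectories, with repetitions allowed.

Given lists of length $2^{j+1}$, group each list into pairs. Regard the $2^jN$ pairs as belonging to separate copies of the subprocesses, and apply the case already proved. It replaces each pair by one trajectory, leaving lists of length $2^j$. The mean response changes by at most

$$2^{-j}c\,\Delta(2^jN,T)\le c\,2^{-3j/4}\Delta(N,T),$$

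and the mean cost increases by at most $T$ times this amount. Summing over $j=p-1,\dots,0$ completes the proof. ∥

*Remark 4.3.* The proof does not need $b_i[w_i](t)$ to be a function of $(t,w_i(t))$. It is enough that the restriction of $b_i[w_i]$ to each period be determined by the restriction of $w_i$ to that period.

### 4.3. The Duality Gap

**THEOREM 4.4.** *Assume (H1)–(H3) and $\delta N\ge c_0\Delta$. Then $(P)$ is feasible, and*

$$0\le\inf(P)-\max(P^*)\le c(1+\kappa)(1+1/\delta)\,T\min\{N^{1/(2r+2)},T^{1/(2r+1)}\}.$$

The condition $\delta N\ge c_0\Delta$ always holds in the absence of state constraints. In general it holds for every $T$ once $N\ge(c_0/\delta)^{4/3}$.

*Proof.* The first inequality follows from Lemma 4.1. For the second we move into the interior of the constraints before rounding, a device used in finite dimensions in [8].

Take any mixture with $\bar y\in X$, and put $\alpha=c_0\Delta/(\delta N)\in[0,1]$. Combine it with the mixture in (H3), with weights $1-\alpha$ and $\alpha$. The new mean cost and mean response satisfy

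$$J_\alpha\le\bar J+\alpha NT,\qquad\|y_\alpha-\bar y\|\le2\alpha MN.$$

By convexity, $G(t)$ contains the ball of radius $c_0\Delta$ about $y_\alpha(t)$. Theorem 4.2, applied to the new mixture, therefore gives $w$ with $y(w)\in X$ and

$$H(w)\le\bar J+g(\bar y)+\alpha NT(1+2\kappa M)+c_0(1+\kappa)T\Delta.$$

Now substitute $\alpha N=c_0\Delta/\delta$, take the infimum over the original mixture, and use Lemma 4.1. ∥

### 4.4. An Application to Reachability

The convex reachability problem is treated by duality in [1, Section 4.4]. For nonconvex subprocesses, the dual test remains correct up to an error that is bounded independently of the horizon.

**COROLLARY 4.5.** *Assume (H1), (H2) and $X\ne\emptyset$, and consider the condition*

$$\sum_i\inf_{w_i\in\mathcal W_i}\langle\Lambda b_i[w_i],\pi\rangle\le\sup_{y\in X}\langle y,\pi\rangle,\qquad\forall\pi\in Y^*. \tag{4.1}$$

*If (4.1) fails, no $w$ has $y(w)\in X$. If it holds, some $w$ satisfies $\operatorname{dist}(y(w)(t),G(t))\le c\Delta$ for all $t$.*

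*Proof.* The first statement is immediate. If (4.1) holds, the convex set of mean responses is at distance zero from $X$, since otherwise a separating functional would violate (4.1). Apply Theorem 4.2 to a mixture whose mean response is within distance $1$ of $X$. ∥

### 4.5. Example Attaining the Bound

The bound is attained by subprocesses with linear dynamics, linear signals and convex constraints. Their only nonconvexity is a concave term in the state cost.

**THEOREM 4.6.** *For every process $(\mathcal L)$ as in Section 3.1 and all positive integers $N,T$, there is a problem without state constraints, satisfying (H1) with $\kappa=1$ and (H2), for which*

$$\inf(P)-\max(P^*)\ge c'\,T\min\{N^{1/(2r+2)},T^{1/(2r+1)}\}.$$

*Proof.* Choose unit vectors $\theta,\eta$ with $\langle\eta,CA^{r-1}B\theta\rangle\ne0$. Take $k(t,y)=|y|$, and scalar subprocesses with free endpoints:

$$\frac{dx_i}{dt}=u_i,\quad|x_i|\le1,\quad|u_i|\le2,\quad h_i=\frac{1-|x_i|+|u_i|}3,\quad b_i=a_i(t)x_i\theta. \tag{4.2}$$

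The functions $a_i$, chosen below, are smooth and bounded by $1$. Hypotheses (H1) and (H2) hold. The mixture giving equal weights to $x_i\equiv1$ and $x_i\equiv-1$ has zero mean cost and zero mean response. All costs are nonnegative, so $\max(P^*)=0$ by Lemma 4.1.

*An estimate on short cells.* Write $D$ for differentiation, and

$$\langle\eta,C(sI-A)^{-1}B\theta\rangle=Q_1(s)/Q_2(s),$$

where $Q_2$ is the characteristic polynomial of $A$ and $\deg Q_1=n-r$. In the sense of distributions,

$$Q_2(D)\langle\eta,y\rangle=Q_1(D)\sum_ia_ix_i. \tag{4.3}$$

Fix a nonzero smooth function $\phi$ with compact support in $(0,1)$. For a positive integer $\omega$, put

$$\psi=\omega^{r-n}Q_1(-\omega D)\phi.$$

This function is nonzero, because a nontrivial linear equation with constant coefficients has no nonzero solution of compact support. As $\omega\to\infty$, it converges uniformly to a nonzero multiple of $\phi^{(n-r)}$. Hence $\|\psi\|_2^2/\|\psi\|_\infty\ge c'$ for all $\omega$.

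On the cell $I_l=[(l-1)/\omega,l/\omega]$, set

$$a_i(t)=\varepsilon_{il}\,\psi(\omega t-l+1)/\|\psi\|_\infty,\qquad\varepsilon_{il}\in\{-1,0,1\}.$$

For given trajectories, define the weighted averages

$$\xi_{il}=\|\psi\|_2^{-2}\int_0^1x_i\Big(\frac{l-1+s}\omega\Big)\psi(s)^2\,ds\in[-1,1].$$

Test (4.3) against $\phi(\omega t-l+1)$. The left side has absolute value at most $c\omega^n\int_{I_l}|y|\,dt$. The right side equals

$$\omega^{n-r-1}\frac{\|\psi\|_2^2}{\|\psi\|_\infty}\sum_i\varepsilon_{il}\xi_{il}.$$

Therefore

$$\int_{I_l}|y|\,dt\ge c'\omega^{-r-1}\Big|\sum_i\varepsilon_{il}\xi_{il}\Big|. \tag{4.4}$$

Since $|\xi_{il}-x_i(t)|\le\int_{I_l}|u_i|$ for $t\in I_l$, we also have

$$1-|\xi_{il}|\le3\omega\int_{I_l}h_i\,dt. \tag{4.5}$$

The same weight is used in every cell. Consequently, over any run of consecutive cells, the variation of $l\mapsto\xi_{il}$ is at most the integral of $|u_i|$ over that run.

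*The case $T<R_0$.* Take $\omega=1$, $\varepsilon_{1l}=1$, and all other $\varepsilon_{il}=0$. By (4.4) and (4.5), each period costs at least $c'$. Since $\Delta\le R_0^{1/3}$, the theorem follows.

*The case $T\ge R_0$.* Let $\omega$ be the largest power of two with

$$\omega^{2r+2}\le N,\qquad R_0\omega^{2r+1}\le T.$$

Then $\omega\ge c'\Delta$. Put $F=\omega^{2r+2}$ and $K=R_0F$, and group the cells into blocks of $K$ consecutive cells. A block has duration $K/\omega\le T$, so there are at least $T\omega/(2K)$ complete blocks. On each of them use the matrix of Lemma 2.3 for $i\le F$. Set all other $\varepsilon_{il}$ equal to zero.

Fix any trajectories and one complete block. Let $\Gamma$ be the integral of $3\sum_{i\le F}h_i$ over the block. If $\Gamma>F$, the block costs at least $F/3=K/(3R_0)$.

If $\Gamma\le F$, the array $(\xi_{il})_{i\le F}$ on this block has total variation at most $F$. By (4.5),

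$$\sum_{i,l}(1-|\xi_{il}|)\le\omega F\le FK/2.$$

Thus the array belongs to $\Xi$. By (4.4) and Lemma 2.3, the integral of $|y|$ over the block is at least $c'\omega^{-r-1}K\sqrt F=c'K$.

In both cases the block costs at least $c'K$. Hence $\inf(P)\ge c'T\omega\ge c'T\Delta$. ∥

*Remark.* For $T\ge2$, state constraints alone can produce a gap of the same order. Append to $(\mathcal L)$ the scalar filter

$$(D+1)^rz=\text{input},\qquad\text{with zero initial data}. \tag{4.6}$$

Its impulse response $t^{r-1}e^{-t}/(r-1)!$ is nonnegative and has integral $1$. Give subprocess $i$ a second control $v_i\in[0,1]$, the signal $(b_i,v_i)/2$, and the running cost $(h_i+v_i)/2$. Take $k=0$, and impose $|y(t)|\le z(t)$ for $t\ge1$.

The trajectories $x_i\equiv0$, $v_i\equiv1$ verify (H3) with $\delta$ depending only on $r$. The dual value is still zero. Feasibility implies $\int_1^T|y|\,dt\le\frac12\sum_i\int_0^Tv_i\,dt$. The preceding proof, with the cells placed in $[1,T]$, again gives a gap of at least $c'T\Delta$.

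### 4.6. Subprocesses That Are Not Controllable

The next theorem shows what (H2) contributes. Its upper bound is in the spirit of [10, 19].

**THEOREM 4.7.** *Fix $(\mathcal L)$ as in Section 3.1. Among problems without state constraints that satisfy (H1) with $\kappa=1$, but not necessarily (H2), the supremum of the duality gap lies between $c'T\min\{N,T\}^{1/2}$ and $cT\min\{N,T\}^{1/2}$.*

*Proof.* For the upper bound, consider pairs $w_i^\pm$ and signals $d_i$ as in Theorem 4.2. If $N>T$, Lemma 3.2 with $L=F_0=T$ gives constant signs to all but at most $T$ of the $d_i$, with response at most $c\sqrt T$. If $N\le T$, omit this step.

Give the remaining signals independent random signs. By (3.1), the expected $L^1$ norm of their response is at most $MT\min\{N,T\}^{1/2}$. So some choice of constant signs has response of $L^1$ norm at most $cT\min\{N,T\}^{1/2}$. After reversing all signs if necessary, the selected trajectories cost no more than the mean cost.

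The halving argument now applies in the $L^1$ norm, with $2^{-j/2}$ in place of $2^{-3j/4}$. Lemma 4.1 and the Lipschitz condition give the upper bound.

For the lower bound, restrict (4.2) to $x_i\equiv\pm1$ and take $\omega=1$. The case $T<R_0$ is as before. Otherwise let $F$ be the largest power of two not exceeding $\min\{N,T/R_0\}$, and use the matrix of Lemma 2.3 on blocks of $K=R_0F$ periods. Every admissible array belongs to $\Xi$. By (4.4), each of the at least $T/(2K)$ complete blocks costs at least $c'K\sqrt F$. ∥

## 5. DECOMPOSITION BY PRICES

In [1, Theorem 5.2], an optimal controller is assembled from solutions of the subproblems at an optimal price. When these solutions are not unique, the choice among them matters. In the nonconvex case no choice need be optimal, as Theorem 4.6 shows. It is enough, however, to let a small number of subprocesses be in transit between solutions at any one time.

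**THEOREM 5.1.** *Assume (H1)–(H3), and assume that each set*

$$S_i=\{(J_i(w_i),\Lambda b_i[w_i])\mid w_i\in\mathcal W_i\}$$

*is closed in $R\times Y$. Let $\bar\pi$ solve $(P^*)$. Then the subproblems $(P_i^*)$ at the price $\bar\pi$ have solutions, and there are trajectories $w=(w_1,\dots,w_N)$ with the following properties.*

(i) *In each period, all but at most $c\Delta$ of the $w_i$ agree throughout that period with some solution of $(P_i^*)$.*

(ii) *$\operatorname{dist}(y(w)(t),G(t))\le c\Delta$ for all $t\in[0,T]$.*

(iii) *$J(w)+\int_0^Tk(t,y(w)(t))\,dt\le\max(P^*)+c(1+\kappa)T\Delta$.*

*Proof.* The responses to signals are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, $S_i$ is compact. Hence $(P_i^*)$ has a solution, and the closed convex hull $\hat S_i$ of $S_i$ is compact.

The lower semi-continuous function $\sum_iJ_i+g(\sum_iy_i)$ attains its minimum over $(J_i,y_i)\in\hat S_i$, say at the points $(\bar J_i,\bar y_i)$. Put $\bar J=\sum_i\bar J_i$ and $\bar y=\sum_i\bar y_i$. Lemma 4.1 and the definition of $g^*$ give

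$$\max(P^*)\ge\bar J+g(\bar y)\ge\sum_i\big[\bar J_i+\langle\bar y_i,\bar\pi\rangle\big]-g^*(\bar\pi)\ge H^*(\bar\pi).$$

Equality holds throughout. Thus $\bar y\in X$, and $(\bar J_i,\bar y_i)$ lies in the face of $\hat S_i$ on which the objective of $(P_i^*)$ is least.

The extreme points of this face are extreme points of $\hat S_i$. By Milman's theorem they belong to $S_i$, and so they come from solutions of $(P_i^*)$. By the Krein–Milman theorem, there is therefore a mixture supported on solutions of the subproblems whose mean cost and mean response are within $1$ of $\bar J$ and $\bar y$.

For each trajectory define a scalar signal $o_i[w_i]$. On a given period it equals $0$ if $w_i$ agrees throughout that period with some solution of $(P_i^*)$, and it equals $1$ otherwise. Append the filter (4.6) to $(\mathcal L)$, and let $z$ be its response to $\sum_io_i[w_i]$. The enlarged process is stable and has relative degree $r$. For our mixture, the mean of $z$ is zero.

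By Remark 4.3, Theorem 4.2 applies to the enlarged process with the signals $(b_i,o_i)/2$. It gives $w$ with

$$\|y(w)-\bar y\|\le c\Delta,\qquad\|z\|\le c\Delta,\qquad J(w)\le\bar J+cT\Delta.$$

The first and third inequalities yield (ii) and (iii). If $N_j$ indices are exceptional in the period $[j-1,j]$, then the nonnegativity of the impulse response gives

$$N_j\int_0^1\frac{t^{r-1}e^{-t}}{(r-1)!}\,dt\le z(j)\le c\Delta.$$

This proves (i). ∥
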